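\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Optimal Block Tridiagonal Reduction of Almost Normal\\ and Perturbed Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix $A\in\C^{n\times n}$ such that $A^HA-AA^H=CA-AC$, with $C$ of rank $k$, is known to be unitarily similar to a block tridiagonal matrix with blocks of size at most $2k$, provided that two rank conditions hold and the block Lanczos process does not break down. In this paper we find what happens without these assumptions. Let $s\le 2k$ be the rank of $[C,C^H]$ and let $s-\nu$ be the generic rank of the pencil $zC+wC^H$. If $\nu=0$, every solution is unitarily similar to a matrix of bandwidth $s$. In general, blocks of size at most $\sqrt{s^2+2\nu n}$ suffice. When $C$ ranges over a $*$congruence class and $n$ is large, the worst-case block size is exactly $s$ for $\nu=0$, and at least $\sqrt{\nu n/8}-O(1)$ for $\nu>0$. We also determine, for large $n$, the exact worst-case block size for rank--$k$ perturbations of normal matrices with spectrum on a given real algebraic curve whose components all have infinitely many real points. For an irreducible curve of degree $d$ it is $2kd$.
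\end{abstract}

\noindent{\small{\bf Keywords} Block tridiagonal reduction, almost normal matrix, matrix pencil, algebraic curve}

\section{Introduction}

Condensed forms under unitary similarity underlie many fast methods for eigenvalue problems and linear systems. For a normal matrix, the generalized Lanczos procedure of Elsner and Ikramov \cite{EI97} produces a block tridiagonal form whose blocks may grow, but remain bounded if the spectrum lies on an algebraic curve of low degree. Low rank perturbations of Hermitian and normal matrices are treated in \cite{IE98,IK09}, and CMV-like forms of unitary matrices in \cite{CMV}.

Bevilacqua and Del Corso \cite{BDC13} introduced a related class, which is defined by an equation. A matrix $A$ is called \emph{$k$-almost normal} if
\begin{equation}\label{eq}
\Delta(A):=A^HA-AA^H=CA-AC
\end{equation}
for some $C=UV^H$ of rank $k$. The closest result to ours is due to Bevilacqua, Del Corso and Gemignani \cite[Theorems 4 and 8]{BDG}. They reduce such a matrix to block tridiagonal form with blocks of size at most $2k$, under the assumptions that $\rank[U,V]=\rank\Delta(A)=2k$ and that the block Lanczos process does not break down. The result is given for $k\le2$, and its extension to any $k$ is indicated. They also treat some special matrices $C$, and obtain blocks of size at most $6$ for rank--one perturbations of normal matrices with spectrum on a conic, remarking that the size drops to $4$ after the first step \cite[Section 4]{BDG}. These results do not tell whether the assumptions are needed, or whether another unitary similarity could give smaller blocks.

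In this paper we answer both questions. For $C\neq0$ set
\[
\mc D=\ran C+\ran C^H,\qquad s=\dim\mc D,\qquad \nu=s-\max_{z,w\in\C}\rank(zC+wC^H).
\]
We first prove that every solution of \eqref{eq} can be reduced to blocks of size at most $\sqrt{s^2+2\nu n}$, and to scalar bandwidth $s$ if $\nu=0$. The hypothesis $\rank[U,V]=2k$ is the special case $s=2k$, $\nu=0$. Then we let $C$ range over a $*$congruence class and prove lower bounds which hold for \emph{all} unitary similarities. For large $n$, the worst-case block size is exactly $s$ if $\nu=0$, and it is at least $\sqrt{\nu n/8}-O(1)$ if $\nu>0$. Thus $\nu=0$ is the precise condition for blocks of bounded size, and it can already fail for $k=2$. Finally, we consider rank--$k$ perturbations of normal matrices with spectrum on a curve whose components have degrees $d_1,\dots,d_r$ and infinitely many real points each. For large $n$ the worst-case block size is exactly $2k\delta$, where
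\begin{equation}\label{delta}
\delta=\min_{I\subseteq\{1,\dots,r\}}\max\Big\{\sum_{c\in I}d_c,\ \sum_{c\notin I}d_c\Big\}.
\end{equation}

Some of the tools are borrowed. The upper bounds use the generalized Krylov subspaces of \cite{EI97,IK09}, from which the weaker bound $2k\sum d_c$ follows routinely. Identity \eqref{vessel} below, and the construction of commuting matrices from kernel vectors of a Hermitian pencil, come from Liv\v sic's theory of commuting nonselfadjoint operators \cite{LKMV}. Counting parameters is a classical way to rule out band forms; see \cite{FW96} for general matrices.

\section{Simultaneous block tridiagonalization}

In this section we study the solutions of \eqref{eq}. As in \cite{BDG}, we write $A_H=(A+A^H)/2$, $A_{AH}=(A-A^H)/2$ and $\mc S=\ran\Delta(A)$.

\begin{definition}
A \emph{block tridiagonal form} of $A$ is an orthogonal decomposition $\C^n=\mc E_1\oplus\dots\oplus\mc E_m$ into nonzero \emph{blocks} such that $A$ and $A^H$ map each $\mc E_i$ into $\mc E_{i-1}+\mc E_i+\mc E_{i+1}$. We denote by $\beta(A)$ the minimum of $\max_i\dim\mc E_i$ over all such forms.
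\end{definition}

A matrix has \emph{bandwidth} $b$ if $a_{ij}=0$ for $|i-j|>b$. This implies $\beta(A)\le b$, so lower bounds on $\beta$ are also lower bounds on the attainable bandwidth.

Two square matrices have the same \emph{type} if they become $*$congruent when bordered with zero rows and columns. The numbers $k$, $s$ and $\nu$ depend only on the type of $C$. We denote by $\beta_n(C)$ the largest value of $\beta(A)$ over all $A\in\C^{n\times n}$ which solve \eqref{eq} for some matrix of the type of $C$. We call the pencil $zC+wC^H$ \emph{regular} if $\nu=0$ and \emph{singular} otherwise.

Every square complex matrix is $*$congruent to the direct sum of a nonsingular matrix and of nilpotent Jordan blocks $J_m$ \cite{HS06}. The generic rank of $zJ_m+wJ_m^H$ is $m$ for even $m$ and $m-1$ for odd $m$. Hence $\nu$ is the number of Jordan blocks of odd order $m\ge3$ in this decomposition of $C$.

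\subsection{The reduction}

Let $A$ solve \eqref{eq} with $C\ne0$. If $|\omega|=1$, then $\omega A$ solves \eqref{eq} with $\bar\omega C$. By a suitable choice of $\omega$ we may therefore assume that $\rank(C-C^H)=s-\nu$. Since $\Delta(A)$ is Hermitian, we have $AC+A^HC^H=CA+C^HA^H$, that is,
\begin{equation}\label{vessel}
A_H(C+C^H)+A_{AH}(C-C^H)=CA+C^HA^H .
\end{equation}
Let $\mc K_j$ be the span of the vectors obtained by applying to $\mc D$ the words of length at most $j$ in $A$ and $A^H$, or equivalently in $A_H$ and $A_{AH}$. Set $\mc K_{-1}=0$ and $h_j=\dim\mc K_j/\mc K_{j-1}$.

\begin{lem}\label{growth}
For $j\ge0$ we have $h_{j+1}\le h_j+\nu$. If $\nu=0$, then $\mc K_j=\sum_{a\le j}A_H^a\mc D$.
\end{lem}
\begin{proof}
The matrix $2(A_HA_{AH}-A_{AH}A_H)=\Delta(A)$ has its range in $\mc D+A\mc D\subseteq\mc K_1$. Hence, if a word of length $j+1$ is applied to a vector of $\mc D$, interchanging two adjacent letters changes the result by an element of $\mc K_j$. It follows that
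\[
\mc K_{j+1}=\mc K_j+A_H\mc K_j+A_{AH}^{j+1}\mc D .
\]
The subspace $\mc D_1=\ran(C-C^H)$ has codimension $\nu$ in $\mc D$, and \eqref{vessel} gives $A_{AH}\mc D_1\subseteq\mc D+A_H\mc D$. Therefore $A_{AH}^{j+1}\mc D_1\subseteq\mc K_j+A_H\mc K_j$, and this last space has codimension at most $\nu$ in $\mc K_{j+1}$. Its dimension is at most $\dim\mc K_j+h_j$, because $A_H\mc K_{j-1}\subseteq\mc K_j$. Both claims follow.
\end{proof}

\begin{thm}\label{upper}
Every solution $A\in\C^{n\times n}$ of \eqref{eq} with $C\neq0$ satisfies $\beta(A)\le\sqrt{s^2+2\nu n}$. If $\nu=0$, then $A$ is unitarily similar to a matrix of bandwidth $s$.
\end{thm}
\begin{proof}
The union $\mc K$ of the spaces $\mc K_j$ reduces $A$. Since $C$ vanishes on $\mc K^\perp$, the restriction of $A$ to $\mc K^\perp$ is normal and can be diagonalized. On $\mc K$, the nonzero spaces $\mc K_j\ominus\mc K_{j-1}$ give a block tridiagonal form. Lemma~\ref{growth} implies $h_i^2-h_{i-1}^2\le2\nu h_i$ for $i\ge1$. Summing, we obtain $h_j^2\le s^2+2\nu n$.

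Let $\nu=0$. By \eqref{vessel} there is a linear map $R$ of $\mc D$ into itself with $(A_{AH}-A_HR)\mc D\subseteq\mc D$. Choose a basis $u_1,\dots,u_s$ of $\mc D$ in which $R$ is upper triangular, and set $v_{js+i}=A_H^ju_i$. By Lemma~\ref{growth}, $v_1,\dots,v_{(j+1)s}$ span $\mc K_j$. Moreover,
\[
A_{AH}A_H^ju_i\equiv A_H^jA_{AH}u_i\equiv A_H^{j+1}Ru_i\pmod{\mc K_j}.
\]
Thus both $A_Hv_m$ and $A_{AH}v_m$ lie in the span of $v_1,\dots,v_{m+s}$. Apply the Gram--Schmidt process to $v_1,v_2,\dots$, discarding dependent vectors. We get an orthonormal basis $q_1,q_2,\dots$ of $\mc K$ such that $Aq_l$ and $A^Hq_l$ lie in the span of the $q_i$ with $i\le l+s$.
\end{proof}

\subsection{Localization of the commutator}

To obtain lower bounds we need to know where $\mc S$ can lie in an arbitrary block tridiagonal form.

\begin{definition}
A subspace $\mc Z$ of dimension $r\ge2$ is \emph{irreducible} for a Hermitian matrix $X$ if only scalar operators commute with all the compressions of $X,X^2,\dots,X^r$ to $\mc Z$.
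\end{definition}

This is an open condition on $(X,\mc Z)$, since it says that a certain linear system has the largest possible rank.

\begin{lem}\label{local}
Let $A$ be a square matrix such that $\mc S$ has dimension $r$ and is irreducible for $A_H$. In every block tridiagonal form of $A$, the space $\mc S$ lies in the sum of at most $5r^2$ consecutive blocks.
\end{lem}
\begin{proof}
Call an index $i$ active if $\Delta(A)\mc E_i\ne0$. Since $\Delta(A)$ is Hermitian, $\mc S$ lies in the sum of the active blocks. Since $\Delta(A)$ is block pentadiagonal, active indices which are congruent modulo $5$ give mutually orthogonal subspaces of $\mc S$. So there are at most $5r$ active indices.

Suppose that two successive active indices $i<i'$ satisfy $i'-i>r$, and let $\Pi$ be the orthogonal projector onto $\mc E_1+\dots+\mc E_i$. As $r\ge2$, $\Pi$ commutes with $\Delta(A)$. It therefore splits $\mc S$ into two nonzero parts, which lie in the blocks of index $\le i$ and $\ge i'$, respectively. No power $A_H^j$ with $j\le r$ couples these parts. Hence $\Pi|_{\mc S}$ is not scalar and commutes with the compressions, a contradiction.
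\end{proof}

\begin{lem}\label{irr}
Let $X$ be real and diagonal with distinct diagonal entries. Let $Z\in\C^{n\times r}$, $n>r\ge2$, be such that any $r$ of its first $r+1$ rows are linearly independent. If the other rows are multiplied by a sufficiently small factor, then $\ran Z$ becomes irreducible for $X$.
\end{lem}
\begin{proof}
By openness we may assume that the other rows are zero. Let $P$ be the orthogonal projector onto $\ran Z$. By Lagrange interpolation, the compressions of $I,X,\dots,X^r$ span the operators $(Pe_i)(Pe_i)^H$, $i\le r+1$. An operator commuting with these has the $r+1$ vectors $Pe_i$ as eigenvectors. Any $r$ of them are independent, so the operator is scalar.
\end{proof}

\subsection{A family of solutions}

Every nonzero type has a representative $C_0=U_0V_0^H\in\C^{s\times s}$, where $U_0,V_0\in\C^{s\times k}$ have rank $k$ and $\rank[U_0,V_0]=s$. Let $\Lambda=\diag(\lambda_i)$ and $M=\diag(\mu_i)$, and let $\Phi\in\C^{n\times s}$ have rank $s$ and rows $f_i^H$. Suppose that $t>0$ and a positive definite $G$ satisfy
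\begin{equation}\label{gram}
\bar\Lambda G-GM=t\,\Phi C_0\Phi^H .
\end{equation}
Define
\begin{equation}\label{model}
A=G^{1/2}\Lambda G^{-1/2},\qquad B=G^{1/2}MG^{-1/2},\qquad C=A^H-B=t\,G^{-1/2}\Phi C_0\Phi^HG^{-1/2}.
\end{equation}
Since $B$ commutes with $A$, equation \eqref{eq} holds. The matrix $C$ has the type of $C_0$, and $\mc D=\ran(G^{-1/2}\Phi)$.

In order to solve \eqref{gram}, we choose a Hermitian $\Gamma$, set
\[
L(z,w)=zC_0+wC_0^H+\Gamma,
\]
and require that $L(\lambda_i,\mu_i)f_i=0$ for all $i$. Then $f_i^HL(\bar\mu_i,\bar\lambda_i)=0$, and so
$(\lambda_j-\bar\mu_i)f_i^HC_0f_j=(\bar\lambda_i-\mu_j)f_i^HC_0^Hf_j$.
This means that the entries prescribed by \eqref{gram},
\begin{equation}\label{entries}
G_{ij}=t\,\frac{f_i^HC_0f_j}{\bar\lambda_i-\mu_j},
\end{equation}
satisfy $G_{ji}=\overline{G_{ij}}$ whenever the denominators are nonzero.

We say that $(\Lambda,\Phi)$ is \emph{admissible} if:
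\begin{itemize}
\item[(a)] the numbers $\Re\lambda_i$ are distinct and the vectors $f_i$ are nonzero;
\item[(b)] $\Phi$, $Z=[\Phi V_0,\bar\Lambda\Phi V_0]$ and $Z'=[\Phi U_0,\Lambda\Phi U_0]$ have full column rank;
\item[(c)] $\ran Z$ is irreducible for $\Re\Lambda$.
\end{itemize}

\begin{lem}\label{adm}
Let $\lambda:\Omega\to\C$ and $f:\Omega\to\C^s$ be real analytic on a connected manifold $\Omega$, with $\Re\lambda$ nonconstant. Assume that the set of values of $(\lambda,f)$ is invariant under multiplication of $f$ by positive numbers, and that each of
\begin{equation}\label{lists}
f,\qquad (V_0^Hf,\ \lambda V_0^Hf),\qquad (U_0^Hf,\ \bar\lambda U_0^Hf)
\end{equation}
is a list of linearly independent functions. For $n>2s$, the samples $(\omega_1,\dots,\omega_n)\in\Omega^n$ for which $\lambda_i=\lambda(\omega_i)$, $f_i=f(\omega_i)$ give an admissible pair form a nonempty open set.
\end{lem}
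\begin{proof}
Openness is clear. The rows of $\Phi$, $Z$, $Z'$ are the conjugates of the values of the lists \eqref{lists}. So their maximal minors are analytic functions of the sample which are not identically zero. Choose a sample for which all these minors are nonzero and (a) holds. Multiplying $f_i$, $i>2k+1$, by a small positive number preserves (a) and (b), and gives (c) by Lemma~\ref{irr}.
\end{proof}

\begin{lem}\label{limit}
Let $\Lambda,M,\Phi,G$ depend on $t>0$ and satisfy \eqref{gram}. Assume that, as $t\to0$, $G$ tends to $I$ and $(\Lambda,\Phi)$ tends to an admissible pair. Then for small $t$ the matrix $A$ in \eqref{model} satisfies $\mc D\subseteq\mc S$ and $\dim\mc S=2k$. In every block tridiagonal form of $A$, or of $A\oplus0$, the space $\mc S$ lies in at most $20k^2$ consecutive blocks.
\end{lem}
\begin{proof}
With $U=G^{-1/2}\Phi U_0$ and $V=G^{-1/2}\Phi V_0$ we have $\Delta(A)=t\,[U,-AU][A^HV,V]^H$. The matrices $[U,AU]$ and $[V,A^HV]$ have the same limits as $Z'$ and $Z$, so they have rank $2k$ for small $t$. Since $\Delta(A)$ is Hermitian, each of them spans $\mc S$, and thus $\mc D\subseteq\mc S$. Finally, $A_H$ has the same limit as $\Re\Lambda$. By (c) and openness, $\mc S$ is irreducible for $A_H$, and also for $A_H\oplus0$. Now apply Lemma~\ref{local}.
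\end{proof}

\subsection{Case of a singular pencil}

Here the pencil $L$ can be chosen to be singular at every point of the plane, so that the eigenvalues of $A$ are not confined to a curve.

\begin{lem}\label{odd}
Let $C_0=J_{2\epsilon+1}$, $\epsilon\ge1$, with indices $-\epsilon\le j\le\epsilon$, and let $\Gamma=\diag(j)$. On a punctured disc around $0$ there is a real analytic vector $f(\lambda)$, with central entry equal to $1$, such that $L(\lambda,\bar\lambda)f=0$, $f^HC_0f=0$, and each list in \eqref{lists} is linearly independent.
\end{lem}
\begin{proof}
Write $\lambda=re^{\ii\theta}$. Put $\rho_{\epsilon+1}=0$ and $\rho_j=-r/(j+r\rho_{j+1})$ for $j=\epsilon,\dots,1$. Then put $g_0=1$, $g_j=\rho_1\cdots\rho_j$ and $g_{-j}=(-1)^jg_j$ for $1\le j\le\epsilon+1$. For $|j|\le\epsilon$, the rational function $g_j(r)$ vanishes at $0$ to order exactly $|j|$, and
\begin{equation}\label{rec}
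r g_{j+1}+rg_{j-1}+jg_j=0 .
\end{equation}
Let $f$ have entries $\varphi_j=e^{-\ii j\theta}g_j(r)$. Then \eqref{rec} says that $L(\lambda,\bar\lambda)f=0$. Also $f^HC_0f=e^{-\ii\theta}\sum_jg_jg_{j+1}=0$, because $g_{-j-1}g_{-j}=-g_jg_{j+1}$.

We may take $V_0^Hf=(\varphi_j)_{j>-\epsilon}$ and $U_0^Hf=(\varphi_j)_{j<\epsilon}$. All the functions in \eqref{lists} are nonzero, and we only have to compare those with the same factor $e^{-\ii j\theta}$. Two of them share this factor only when $|j|<\epsilon$. Their radial parts are then $(g_j,rg_{j+1})$ in the second list and $(g_j,rg_{j-1})$ in the third. By \eqref{rec} these two pairs span the same space. This space has dimension two, since it contains functions vanishing to the orders $|j|$ and $|j|+2$.
\end{proof}

\begin{thm}\label{singular}
If $\nu>0$, then $\beta_n(C)\ge\sqrt{\nu n/8}-O(1)$ as $n\to\infty$, where the constant depends only on the type of $C$.
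\end{thm}
\begin{proof}
The type of $C$ is that of $C_0\oplus C_1$, where $C_0$ is the direct sum of $\nu$ Jordan blocks of odd order at least $3$, and $C_1$ has some order $s_1\ge0$. We build a solution $A$ of order $n_0=n-s_1$ for the type $C_0$. Then $A\oplus0$ is a solution for the type $C_0\oplus C_1$.

Let $\Gamma$ be the direct sum of the matrices given by Lemma~\ref{odd}, and let $f^{(1)},\dots,f^{(\nu)}$ be the corresponding vectors. On the product $\Omega$ of a punctured disc and $\C^\nu$ define
\[
f(\lambda,c)=c_1f^{(1)}(\lambda)\oplus\dots\oplus c_\nu f^{(\nu)}(\lambda).
\]
The hypotheses of Lemma~\ref{adm} hold. Let $J$ be the least integer with $\nu\binom{J+2}2\ge n_0$, so that $J\le\sqrt{2n/\nu}$. We claim that, for a dense set of samples,
\begin{equation}\label{fill}
\sum_{a+b\le J}\ran(\bar\Lambda^a\Lambda^b\Phi)=\C^{n_0}.
\end{equation}
By analyticity it is enough to find one such sample. Divide the indices into $\nu$ groups of size at most $\binom{J+2}2$, and take $c$ equal to the $a$-th coordinate vector on the $a$-th group. The indicator vectors of the groups are then columns of $\Phi$. For generic $\lambda_i$, polynomials in $\lambda,\bar\lambda$ of degree at most $J$ interpolate arbitrary data on each group. This proves the claim.

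Fix an admissible sample satisfying \eqref{fill}. Take $M=\bar\Lambda$, $G_{ii}=1$, and $G_{ij}$ as in \eqref{entries} for $i\ne j$. Since $f_i^HC_0f_i=0$, equation \eqref{gram} holds, and $G\to I$ as $t\to0$. Choose $t$ so small that Lemma~\ref{limit} applies.

The matrices $A^H=G^{-1/2}\bar\Lambda G^{1/2}$ and $B^H=G^{-1/2}\Lambda G^{1/2}$ map $\mc K_j$ into $\mc K_{j+1}$, because $A-B^H$ has its range in $\mc D$. So \eqref{fill} gives $\mc K_J=\C^{n_0}$. In any block tridiagonal form of $A\oplus0$, the space $\mc D$ lies in at most $20k^2$ consecutive blocks, and hence $\mc K_J$ lies in at most $2J+20k^2$ blocks. Therefore
\[
\beta(A\oplus0)\ge\frac{n-s_1}{2\sqrt{2n/\nu}+20k^2}=\sqrt{\nu n/8}-O(1).\qedhere
\]
\end{proof}

\subsection{Case of a regular pencil}

We now assume that $\nu=0$ and that $C_0$ and $C_0^H$ are linearly independent, so that $s\ge2$. The remaining case is dealt with in Section~\ref{herm}. There are linear coordinates $(x,y)$ on the $(z,w)$-plane in which
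\[
zC_0+wC_0^H=\sigma(yI+xR),
\]
with $\sigma$ nonsingular and $R$ not scalar. For every $\Gamma$, the polynomial $p=\det L$ has total degree $s$ and degree $s$ in $y$.

\begin{lem}\label{curve}
There is a Hermitian $\Gamma$ such that $p$ is irreducible and the following holds. On some real interval there are analytic functions $\lambda(\tau)$ and $f(\tau)$ with $\lambda'\ne0$, $L(\lambda,\bar\lambda)f=0$ and $f^HC_0f\neq0$, such that $\Re\lambda$ is nonconstant and each list in \eqref{lists} is linearly independent.
\end{lem}
\begin{proof}
Since $R$ is not scalar, there is a basis in which $R_{s1}=1$. If $\sigma^{-1}\Gamma=J_s$ in this basis, then $\det(yI+xR+J_s)$ is congruent to $y^s$ modulo $x$, and its value at $y=0$ is $\pm x+O(x^2)$. By Eisenstein's criterion it is irreducible. Irreducibility is a Zariski open condition on polynomials of degree $s$. Hence it holds for a nonempty Zariski open set of complex matrices $\Gamma$, and so for a dense open set of Hermitian ones.

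Pick $z_0$ such that $z_0C_0+\bar z_0C_0^H$ is nonsingular. We can choose a Hermitian $\Gamma$ such that $p$ is irreducible, the compressions of $\Gamma$ to $\ker C_0$ and to $\ker C_0^H$ are nonsingular, and $\det\Gamma\cdot\det(z_0C_0+\bar z_0C_0^H)<0$. The real function $p(z,\bar z)$ then takes both signs, so it has infinitely many zeros. The curve $p=0$ has only finitely many singular points. Thus the zeros of $p(z,\bar z)$ include a regular analytic arc $\lambda(\tau)$ of smooth points. The arc is not a vertical segment, because $p$ is irreducible of degree at least $2$.

Along the arc $L$ is Hermitian and singular, and
\[
\partial_zp=\operatorname{tr}(C_0\adj L),\qquad \partial_wp=\overline{\partial_zp}.
\]
These derivatives are nonzero, so $\adj L$ is Hermitian of rank one. After shortening the arc, let $f$ be a fixed column of $\adj L$ which does not vanish on it. Then $Lf=0$, and $f^HC_0f$ is a nonzero multiple of $\partial_zp$.

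Next, let $\ell(z,w)$ be a row vector of polynomials of degree at most one with $\ell f=0$ on the arc. We show that $\ell=u^HL$ for a constant vector $u$. Subtracting such a term, we may assume that $\ell$ depends on $x$ only. By irreducibility, the polynomial identity $\ell f=0$ holds on the whole complex curve. Over all but finitely many $x$ the curve has $s$ distinct points, and $f$ does not vanish at them. The values of $f$ there are eigenvectors of $xR+\sigma^{-1}\Gamma$ for distinct eigenvalues, so they form a basis. Hence $\ell=0$, as required.

A linear relation among the entries of $f$ gives a constant $\ell$. Then $u^HC_0=u^HC_0^H=0$, so $u=0$. A relation in the second list gives $a^HV_0^H+z\,b^HV_0^H=u^HL$. The coefficient of $w$ shows that $u\in\ker C_0=\ker V_0^H$, and the constant term shows that $u^H\Gamma$ vanishes on $\ker C_0$. By the choice of $\Gamma$ we get $u=0$, and so $a=b=0$. The third list is treated in the same way, using $\ker C_0^H=\ker U_0^H$.
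\end{proof}

\begin{thm}\label{regular}
If $\nu=0$ and $C,C^H$ are linearly independent, then $\beta_n(C)=s$ for all sufficiently large $n$. The value $s$ is attained by a solution with $\rank\Delta(A)=2k$.
\end{thm}
\begin{proof}
By Theorem~\ref{upper} we only need a solution with $\beta(A)\ge s$. Take the arc of Lemma~\ref{curve}. Lemma~\ref{adm}, applied to $(\tau,c)\mapsto(\lambda(\tau),cf(\tau))$ with $c>0$, gives an admissible sample $(\tau_i,c_i)$. Extend $\lambda$ and $f$ holomorphically to a neighbourhood of the interval, and put $\mu(\tau)=\overline{\lambda(\bar\tau)}$. The identity $L(\lambda,\mu)f=0$ persists. For real $a_i\ne0$ set
\[
\lambda_i=\lambda(\tau_i+\ii ta_i),\qquad \mu_i=\mu(\tau_i+\ii ta_i),\qquad f_i=c_if(\tau_i+\ii ta_i),
\]
and define all the entries of $G$ by \eqref{entries}. As $t\to0$, the off-diagonal entries tend to zero. Since
\[
\bar\lambda_i-\mu_i=-2\ii ta_i\overline{\lambda'(\tau_i)}+O(t^2),
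\]
the real number $G_{ii}$ tends to $\alpha_i/a_i$, where $\alpha_i\ne0$ does not depend on $a_i$ and is necessarily real. With $a_i=\alpha_i$ we obtain $G\to I$. Fix $t$ so small that Lemma~\ref{limit} applies, the $\lambda_i$ are distinct and the $f_i$ are nonzero.

Suppose that $A$ has a block tridiagonal form with blocks of size at most $s-1$, and let $j=s^2+s-2$. If $n$ is large, then by Lemma~\ref{limit}, after possibly reversing the order of the blocks, the first $js$ blocks are orthogonal to $\mc D$. On these blocks $B=A^H$. Take $0\ne v\in\mc E_1$. For every polynomial $q(z,w)$ of degree at most $j$, the vector $q(A,B)v$ lies in the first $j+1$ blocks. These have total dimension at most
\[
(s-1)(s^2+s-1)=s^3-2s+1<s^3 .
\]
Hence $q(A,B)v=0$ for a nonzero combination $q$ of the $s^3$ monomials $x^ay^b$ with $a<s^2$ and $b<s$.

The polynomial $q$ is not divisible by $p$. By B\'ezout's theorem it vanishes at no more than $js$ of the points $(\lambda_i,\mu_i)$, so $G^{-1/2}v$ has at most $js$ nonzero entries. Thus there are an index $i$ and a univariate polynomial $q_1$ of degree less than $js$ such that $q_1(A)v=G^{1/2}e_i$. This vector lies in the first $js$ blocks, so it is orthogonal to $\mc D=\ran(G^{-1/2}\Phi)$. This means that $f_i=0$, a contradiction.
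\end{proof}

\section{Eigenvalues on an algebraic curve}

In this section we consider $A=N+E$, where $E$ has rank at most $k$, the matrix $N=X+\ii Y$ is normal, $X$ and $Y$ are Hermitian, and $p(X,Y)=0$. We assume that $p=p_1\cdots p_r$, where the $p_c\in\mathbb R[x,y]$ are irreducible and pairwise nonproportional, and each has infinitely many real zeros. By B\'ezout's theorem they are also irreducible over $\C$. Let $d_c=\deg p_c$ and $d=\sum d_c$, and let $\delta$ be as in \eqref{delta}. After a rotation we may assume that each $p_c$ is monic of degree $d_c$ in $y$. We write $\mc H_c=\ker p_c(X,Y)$.

\begin{definition}
A \emph{free family of order $m\ge0$} in $\mc H_c$ is a linearly independent family
\[
X^iY^tg_a,\qquad 1\le a\le m,\quad 0\le i<\ell_a,\quad 0\le t<d_c,
\]
where $g_a\in\mc H_c$ and $\ell_a\ge1$.
\end{definition}

The lower bound rests on two facts. Each half of a block tridiagonal form is almost spanned by free families, and free families of small order depend on few parameters.

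\begin{lem}\label{structure}
Let $\mc W$ be a subspace which contains no eigenvector of $X$, and let
\[
\mc W_j=\{v:\ q(X,Y)v\in\mc W\ \text{whenever}\ \deg q\le j\}.
\]
Assume that $\dim\mc W/\mc W_j\le bj$ for all $j$, where $b$ is a positive integer. Then there are free families of orders $m_c$ in the spaces $\mc H_c$, with $\sum_c m_cd_c\le b$, which together form a basis of a subspace of $\mc W$ of codimension at most $2b(b+1)d$.
\end{lem}
\begin{proof}
The spaces $\mc W_j$ decrease, and $X$ and $Y$ map $\mc W_{j+1}$ into $\mc W_j$. Their intersection is invariant under $X$, hence zero. For $j\ge d-1$, every polynomial of degree $j+1$ is congruent modulo $p$ to some $q_0+xq_1$ with $\deg q_0,\deg q_1\le j$. Thus $\mc W_{j+1}=\{v\in\mc W_j:Xv\in\mc W_j\}$, and $X$ induces an injection
\[
\mc W_{j+1}/\mc W_{j+2}\to\mc W_j/\mc W_{j+1}.
\]
So $\eta_j=\dim\mc W_j/\mc W_{j+1}$ is nonincreasing for $j\ge d-1$, and $(j-d+2)\eta_j\le b(j+1)$. It follows that $\eta_j\le b$ for $j\ge(b+1)d$. Therefore there is $j_0$ with $(b+1)d\le j_0\le(2b+1)d$ and $\eta_{j_0}=\eta_{j_0+d}=:h\le b$.

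Using these injections as in the construction of a Jordan basis, we find vectors $u_1,\dots,u_h$ and integers $\ell_1\ge\dots\ge\ell_h>d$ such that, for every $t\ge0$, the vectors $X^iu_a$ with $0\le i<\ell_a-t$ form a basis of $\mc W_{j_0+t}$. Let $\varepsilon_1,\dots,\varepsilon_h$ be the standard basis of $\C[x]^h$, and define
\[
\pi\Big(\sum_aq_a\varepsilon_a\Big)=\sum_aq_a(X)u_a,\qquad
\mc M_t=\operatorname{span}\{x^i\varepsilon_a:\ 0\le i<\ell_a-t\}\quad(t\in\mathbb Z).
\]
For $t\ge0$, $\pi$ maps $\mc M_t$ bijectively onto $\mc W_{j_0+t}$. Since $u_a\in\mc W_{j_0+\ell_a-1}$, we can write $Yu_a=\pi(\hat Y\varepsilon_a)$ with $\hat Y\varepsilon_a\in\mc M_{\ell_a-2}$. This defines an $h\times h$ matrix $\hat Y$ over $\C[x]$ with $\pi\hat Y=Y\pi$. Both $x$ and $\hat Y$ map $\mc M_t$ into $\mc M_{t-1}$. Hence $p(x,\hat Y)\varepsilon_a$ belongs to $\mc M_{\ell_a-1-d}\subseteq\mc M_0$. It is annihilated by $\pi$, and so $p(x,\hat Y)=0$.

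Let $\mathbb K=\C(x)$. Then $\mathbb K^h$ is the direct sum of the spaces $\ker p_c(x,\hat Y)$, and the $c$-th of them is a vector space over the field $\mathbb K_c=\mathbb K[y]/(p_c)$. It contains the vectors $\gamma_{c,a}=(p/p_c)(x,\hat Y)\varepsilon_a$. Let $I_c$ be the set of indices $a$ such that $\gamma_{c,a}$ is not in the $\mathbb K_c$-span of $\gamma_{c,1},\dots,\gamma_{c,a-1}$, and put $m_c=|I_c|$. The vectors
\[
\hat Y^t\gamma_{c,a},\qquad 1\le c\le r,\quad a\in I_c,\quad 0\le t<d_c,
\]
are independent over $\mathbb K$, so $\sum m_cd_c\le h\le b$. The polynomials $p/p_c$ generate the unit ideal of $\mathbb K[y]$. Hence the $\mathbb K$-span of those vectors with $a\le l$ contains $\varepsilon_1,\dots,\varepsilon_l$. Writing $w_a=\sum_{c:\,a\in I_c}d_c$, we obtain $w_1+\dots+w_l\ge l$ for every $l\le h$.

The vectors $x^i\hat Y^t\gamma_{c,a}$ with $a\in I_c$, $t<d_c$ and $i<\ell_a-d$ are independent over $\C$ and lie in $\mc M_0$. Their images under $\pi$ are the required free families. Indeed, since the $\ell_a-d$ are positive and nonincreasing, summation by parts shows that their number is
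\[
\sum_aw_a(\ell_a-d)\ge\sum_a(\ell_a-d)=\dim\mc W_{j_0}-hd\ge\dim\mc W-bj_0-bd.\qedhere
\]
\end{proof}

Let $\mathbb F_0$ be the field generated over $\mathbb Q$ by the coefficients of the $p_c$. Let $N$ be diagonal, with at least $\lfloor n/r\rfloor$ eigenvalues on each curve $p_c=0$, and let $S=(s_{ia})\in\C^{n\times s}$. In the rest of this section $s$ is the number of columns of $S$. We call $(N,S)$ \emph{generic} if the diagonal entries $x_i$ of $X$ and the real and imaginary parts of the $s_{ia}$ are algebraically independent over $\mathbb F_0$.

The field $\mathbb F_0$ is countable, and each curve projects onto a set containing an interval. So there are matrices $N$ with algebraically independent $x_i$, and for each of them $(N,S)$ is generic for a dense set of $S$. For a generic pair the $x_i$ are distinct and no eigenvalue lies on two components. Thus $\C^n$ is the orthogonal sum of the coordinate subspaces $\mc H_c$.

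\begin{lem}\label{count}
Let $(N,S)$ be generic. Let $\mc F,\mc F'\subseteq\mc H_c$ be spanned by free families of orders less than $s$, and be orthogonal to each other and to $\ran S$. If $\mc F\oplus\mc F'$ has codimension at most $\kappa$ in $\mc H_c$, then $n_c=\dim\mc H_c$ is bounded in terms of $\kappa$, $s$ and $d$.
\end{lem}
\begin{proof}
Restrict $X$, $Y$ and the rows of $S$ to $\mc H_c$. Let the columns of $Q\in\C^{n_c\times n_c}$ be the two free families, followed by an orthonormal basis of $\mc T=\mc H_c\ominus(\mc F\oplus\mc F')$. Let $\mathbb F$ be the field generated over $\mathbb F_0$ by the entries of $Q^HQ$, $Q^HXQ$, $Q^HS$ and $S^HQ$. We estimate its transcendence degree $T$ over $\mathbb F_0$ in two ways.

The $x_i$ are the roots of $\det(\xi Q^HQ-Q^HXQ)$. The products $\bar s_{ia}s_{ib}$ are the residues at $x_i$ of the entries of
\[
S^H(\xi I-X)^{-1}S=S^HQ\,(\xi Q^HQ-Q^HXQ)^{-1}Q^HS .
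\]
All these numbers are therefore algebraic over $\mathbb F$. After adjoining the $n_c$ numbers $s_{i1}$, the $(2s+1)n_c$ algebraically independent numbers $x_i,s_{ia},\bar s_{ia}$ become algebraic. Hence $T\ge2sn_c$.

On the other hand, let $m$ be the order of the first family. The entries of $Q^HQ$ and $Q^HXQ$ within this family have the form $g_a^HX^iY^tg_{a'}$ with $i<\ell_a+\ell_{a'}$ and $t\le2d_c-2$. Reduction modulo $p_c$ does not increase the total degree. So these entries are $\mathbb F_0$-linear combinations of the numbers of the same form with $t<d_c$ and $i<\ell_a+\ell_{a'}+2d_c$. The count of the latter is
\[
\sum_{a,a'}d_c(\ell_a+\ell_{a'}+2d_c)=2m\dim\mc F+2m^2d_c^2 .
\]
The same estimate applies to $\mc F'$.

The other entries of $Q^HQ$ are $0$ or $1$, and $Q^HS$ has at most $\kappa$ nonzero rows. Call a column of $Q$ terminal if it lies in $\mc T$ or has exponent $i=\ell_a-1$. There are at most $2sd+\kappa$ terminal columns, and $X$ maps each other column into its own family. Hence an entry of $Q^HXQ$ not yet counted is zero unless both columns involved are terminal. Altogether $T\le2(s-1)n_c+O(1)$, with a constant depending only on $\kappa,s,d$. Comparing the two estimates proves the lemma.
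\end{proof}

\begin{lem}\label{lower}
Let $(N,S)$ be generic and let $A=N+S\Sigma S^H$ with $\Sigma\in\C^{s\times s}$. Assume that $\mc S=\ran\Delta(A)$ has dimension $2s$, contains $\ran S$, and is irreducible for $A_H$. If $n$ is sufficiently large in terms of $s$ and $d$, then $\beta(A)\ge s\delta$.
\end{lem}
\begin{proof}
Consider a block tridiagonal form with blocks of size at most $b\le sd$. By Lemma~\ref{local}, $\mc S$ lies in at most $20s^2$ consecutive blocks. Let $\mc W$ be the sum of the blocks before these, and $\mc W'$ the sum of those after them.

Both spaces are orthogonal to $\ran S$. They contain no eigenvector of $X$, since no row of $S$ is zero, and on them $A=N$ and $A^H=N^H$. Hence $\mc W_j$ contains all the blocks of $\mc W$ except possibly the last $j$, and similarly for $\mc W'$. Lemma~\ref{structure} yields free families of orders $m_c$ in $\mc W$ and $m_c'$ in $\mc W'$, with $\sum m_cd_c\le b$ and $\sum m_c'd_c\le b$.

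All these families together span a subspace of $\C^n$ of codimension at most $20s^2b+4b(b+1)d$. So the two families lying in $\mc H_c$ have codimension in $\mc H_c$ bounded in terms of $s$ and $d$. As $n_c\ge\lfloor n/r\rfloor$, Lemma~\ref{count} shows that $\max(m_c,m_c')\ge s$ for every $c$ when $n$ is large. With $I=\{c:m_c\ge s\}$ we get
\[
b\ge s\sum_{c\in I}d_c,\qquad b\ge s\sum_{c\notin I}d_c,
\]
and therefore $b\ge s\delta$.
\end{proof}

\begin{thm}\label{maincurve}
Let $p$ be a product of pairwise nonproportional irreducible real polynomials, each with infinitely many real zeros, and let $k\ge1$. If $N$ is normal with spectrum on the curve $p=0$ and $\rank E\le k$, then
\[
\beta(N+E)\le2k\delta .
\]
For every sufficiently large $n$, equality holds for some such $N,E\in\C^{n\times n}$.
\end{thm}
\begin{proof}
Write $p=q_1q_2$, where $q_1,q_2$ are products of the $p_c$ and have degree at most $\delta$. Split $\C^n$ into two orthogonal reducing subspaces of $N$, with projectors $P_1,P_2$, such that $q_l(X,Y)P_l=0$. For $l=1,2$ let
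\[
\mc K^{(l)}_j=\sum_{i+t\le j}X^iY^tP_l(\ran E+\ran E^H).
\]
Reducing modulo $q_l$, we may restrict the sum to $t<\delta$. Hence each layer $\mc K^{(l)}_j\ominus\mc K^{(l)}_{j-1}$ has dimension at most $2k\delta$. List the layers for $l=1$ by decreasing $j$, and then those for $l=2$ by increasing $j$. The matrix $N$ is block tridiagonal with respect to this list. The matrix $E$ acts only on the sum of the adjacent blocks $\mc K^{(1)}_0$ and $\mc K^{(2)}_0$. On the orthogonal complement of all the layers, $N+E$ coincides with $N$ and can be diagonalized. This proves the inequality.

For equality, fix $N$ as in the definition of a generic pair, and let $S=[U,V]$, $s=2k$ and $A=N+UV^H$. With $Z=[V,N^HU,U,NV]$, a direct computation gives
\[
\Delta(A)=Z\left(\begin{bmatrix}U^HU&I\\ I&0\end{bmatrix}\oplus\begin{bmatrix}-V^HV&-I\\ -I&0\end{bmatrix}\right)Z^H .
\]
The middle factor is nonsingular. So $\mc S=\ran Z\supseteq\ran S$ whenever $Z$ has rank $2s$.

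Any $2s$ given rows of $Z$ are independent if the corresponding rows of $S$ run twice through the coordinate vectors, because the eigenvalues of $N$ are distinct. Hence, for almost all $S$, every $2s$ rows of $Z$ are independent. Take such an $S$ and shrink its rows after the first $2s+1$. By Lemma~\ref{irr}, $\ran Z$ becomes irreducible for $X$. Now multiply the whole of $S$ by a small positive number. This leaves $\ran Z$ unchanged and brings $A_H$ close to $X$, so $\mc S$ is irreducible for $A_H$. The conditions on $\mc S$ in Lemma~\ref{lower} thus hold on a nonempty open set of matrices $S$. This set contains an $S$ for which $(N,S)$ is generic, and the lemma gives $\beta(A)\ge2k\delta$.
\end{proof}

For the rank--one perturbations considered in \cite[Theorem 10]{BDG}, the optimal size for large $n$ is therefore $4$ on an ellipse, a parabola or a hyperbola, and $2$ on a pair of real lines. No assumption on breakdown is needed.

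\section{Almost Hermitian or unitary matrices}\label{herm}

Applied to a line and to a circle, Theorem~\ref{maincurve} shows that for large $n$ the optimal block sizes for rank--$k$ perturbations of Hermitian and of unitary matrices are $2k$ and $4k$, respectively. The case of a line also supplies the types left out of Theorem~\ref{regular}, and we can now state the main result in full.

\begin{thm}\label{main}
Let $C\ne0$.
\begin{enumerate}
\item If $\nu=0$, every solution of \eqref{eq} is unitarily similar to a matrix of bandwidth $s$, and $\beta_n(C)=s$ for all sufficiently large $n$.
\item If $\nu>0$, then $\sqrt{\nu n/8}-O(1)\le\beta_n(C)\le\sqrt{s^2+2\nu n}$ as $n\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorems~\ref{upper}, \ref{singular} and \ref{regular}, it remains to prove the lower bound when $C$ and $C^H$ are linearly dependent. In this case $\nu=0$. After multiplication by a number of modulus one, the type of $C$ is that of a nonsingular antihermitian matrix $C_0\in\C^{s\times s}$.

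Take $p=y$, so that $\delta=1$ and $N=X$ is real and diagonal, and choose the $x_i$ algebraically independent. Put $C'=SC_0S^H$ and $A=X-C'/2$. Then $A^H-C'=A$, so $A$ solves \eqref{eq} with $C'$. Moreover $A_H=X$ and
\[
\Delta(A)=[S,XS]\begin{bmatrix}0&C_0\\-C_0&0\end{bmatrix}[S,XS]^H .
\]
As in the proof of Theorem~\ref{maincurve}, any $2s$ rows of $[S,XS]$ are independent for almost all $S$. By Lemma~\ref{irr}, the conditions on $\mc S$ in Lemma~\ref{lower} hold on a nonempty open set of matrices $S$. For $S$ in this set with $(X,S)$ generic, $C'$ has the type of $C_0$ and $\beta(A)\ge s$.
\end{proof}

A Jordan block of odd order at least $3$ has rank at least $2$. Hence every $1$-almost normal matrix is unitarily similar to a pentadiagonal matrix. For $k=2$, bandwidth $4$ can always be reached unless $C$ has the type of $J_3$. For that type the worst-case block size has order $\sqrt n$.

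\section{Conclusions}

We have shown that the solutions of $\Delta(A)=CA-AC$, with $C$ in a given $*$congruence class, admit block tridiagonal forms with blocks of size bounded independently of $n$ exactly when the pencil $zC+wC^H$ is regular on $\ran C+\ran C^H$. For large $n$ we have found the optimal size in that case, and also for low rank perturbations of normal matrices with spectrum on a real algebraic curve whose components have infinitely many real points. For singular pencils our two bounds differ asymptotically by a factor of $4$, and the exact constant remains open. The lower bounds concern a whole $*$congruence class; we have not determined the worst case for a single prescribed matrix $C$.

\end{document}
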